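# Bellman Isolation and the Sample Complexity of Contextual Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Krishnamurthy, Agarwal, Langford and Schapire proved that a contextual decision process with Bellman rank $M$, horizon $H$, $K$ actions and $N$ candidate value functions can be learned from $\tilde O(M^2H^3K\log N/\epsilon^2)$ episodes. We replace the rank assumption by a quantity $D$, the *Bellman isolation*, which is defined for every process, and give an algorithm whose leading cost is $O(KD\log^2D\log N)$. The isolation is small whenever the Bellman rank or the Bellman eluder dimension is, and it can be exponentially smaller than both. For *every* pattern of Bellman errors we prove a lower bound of $\Omega(KD\log N)$. We also show that the logarithms are real: in a range of parameters, the minimax sample complexity under Bellman rank $M$ is $\Theta(M\log^2M\cdot H^2K\log N/\epsilon^2)$.

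## 1 Introduction

Which patterns of Bellman errors make efficient exploration possible?

Jiang et al. (2017) gave a sufficient condition. They tabulate the average Bellman error of each candidate value function under the policy of each other candidate. When these tables have low rank, their algorithm OLIVE learns with polynomially many episodes. They left the optimal sample complexity open. In their model, we identify the property of the tables that governs the cost of learning.

**A complexity measure.** The difficult candidates are those that overestimate their own value. One of them is cheap to refute if it also errs under the policies of the others. The Bellman isolation $D$ (Definition 1) measures how far a population of such candidates can avoid this. Table 1 lists some bounds on it.

| Structure of the Bellman errors | Bound on $D$, up to constants |
|---|---|
| rank $M$ | $MH^2/\epsilon^2$ |
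| eluder dimension or star number $s$ | $sH^2\log^2(2H)/\epsilon^2$ |
| rank $M$, then half the off-diagonal entries overwritten | $\zeta^2M^2H^4/\epsilon^4$ |
| threshold search, with rank and eluder dimension $2^{H-1}-1$ | $H$ |

*Table 1. Propositions 1–4, from top to bottom.*

**An algorithm and a PAC guarantee.** Our algorithm keeps weights on the candidates and tests them against policies drawn from those weights. It needs $\tilde O((KD+\epsilon^{-2})\log(N/\delta))$ episodes (Theorem 1), and $D$ need not be known. It uses no factorization, Bellman completeness or model class.

**Matching lower bounds.** The Bellman errors of any process can be copied into MDPs that require $\Omega(KD\log N)$ episodes, even though $Q^\star$ is a candidate (Theorem 2). Under Bellman rank $M$, our bound has leading term $MH^2K\log^2(2MH)\log(N/\delta)/\epsilon^2$ (Theorem 5). Theorem 3 matches it up to a constant factor in a range of parameters. In particular, no algorithm has sample complexity linear in the Bellman rank.

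**Related work.** Jin et al. (2021) extended OLIVE to the Bellman eluder dimension, and Du et al. (2021) extended the approach to bilinear classes. Without further assumptions, both bounds are quadratic in the dimension. Dong et al. (2020), Foster et al. (2023) and Liu et al. (2025) study regret. Nearly linear dependence is known under Bellman completeness (Jin et al., 2021) or with a realizable model class (Agarwal and Zhang, 2022; Huang and Cheng, 2026).

The closest structural result is due to Foster et al. (2021, Appendix F.6). They showed that a star number can replace the eluder dimension when a model class is available, and they pay for estimating the model. Our measure is a form of the decoupling coefficient of Zhang (2022), and Proposition 1 is the trace argument of Russo and Van Roy (2016).

Several of our tools are also borrowed. The reweighting follows Clarkson (1995) and boosting, and the schedule of tests follows Levin (1985). The final selection is successive halving (Karnin et al., 2013; see also Grossman and Moshkovitz, 2016). The lower bounds use Walsh wave packets (Coifman and Wickerhauser, 1992) and the truncated second moment method of sparse detection (Ingster, 1997). As in Huang and Cheng (2026), each episode is allowed only one informative transition.

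## 2 Contextual Decision Processes

### 2.1 Model

A contextual decision process (CDP) has a context space $\mathcal X$, a set $\mathcal A$ of $K\ge2$ actions, and a horizon $H$. An episode is a sequence $x_1,a_1,r_1,\dots,x_H,a_H,r_H,x_{H+1}$. The law of $(r_h,x_{h+1})$ may depend on the whole episode so far. Rewards are nonnegative and sum to at most 1. The expected total reward of a policy $\pi:\mathcal X\to\mathcal A$ is $V^\pi$.

### 2.2 Value Functions and Bellman Errors

The learner is given a class $\mathcal F$ of $N$ functions $f:\mathcal X\times\mathcal A\to[0,1]$, with $f(x_{H+1},\cdot)=0$. Each $f$ has a greedy policy $\pi_f$ and a predicted value $V_f=\mathbb E f(x_1,\pi_f(x_1))$. Its average Bellman error under the policy of $g\in\mathcal F$ is
$$\mathcal E_h(f,g)=\mathbb E\big[f(x_h,a_h)-r_h-f(x_{h+1},a_{h+1})\ \big|\ a_{1:h-1}\sim\pi_g,\ a_{h:h+1}\sim\pi_f\big]\in[-2,1].$$
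Telescoping gives
$$V_f-V^{\pi_f}=\sum_{h=1}^H\mathcal E_h(f,f).\tag{1}$$

A function $f$ is *valid* if $\mathcal E_h(f,g)=0$ for all $g$ and $h$. Like Jiang et al., we assume that one exists. Let $f^\star$ be a valid function with the largest policy value, and write $V^\star_{\mathcal F}=V^{\pi_{f^\star}}=V_{f^\star}$. A policy is *$\epsilon$-optimal* if its value is at least $V^\star_{\mathcal F}-\epsilon$. In an MDP with $Q^\star\in\mathcal F$, this is the usual notion.

Bellman rank $M$ means that each matrix $\mathcal E_h$ has rank at most $M$.

## 3 Bellman Isolation

Fix $\gamma>0$. Call $f$ *inflated* if $V_f-V^{\pi_f}\ge\gamma$, and let $\mathcal B_\gamma$ be the set of inflated functions.

**Definition 1 (Bellman isolation).** For a cap $\rho\in(0,2]$, let
$$D_{\gamma,\rho}=\max_{q\in\Delta(\mathcal B_\gamma)}\Big(\frac1H\sum_{h=1}^H\mathbb E_{f,g\sim q}\min\{\mathcal E_h(f,g)^2,\rho^2\}\Big)^{-1},$$
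where $f$ and $g$ are independent. The value is 0 if $\mathcal B_\gamma$ is empty. The *Bellman isolation* is $D_\gamma=D_{\gamma,2}$, for which the cap is inactive.

By (1), these quantities are finite. A smaller cap is used only in Section 5.2.

As an illustration, suppose that every $\mathcal E_h$, restricted to $\mathcal B_\gamma$, equals $(\gamma/H)(I+A)$ for the adjacency matrix $A$ of a graph. By the theorem of Motzkin and Straus (1965), $D_\gamma$ is then $H^2/\gamma^2$ times the independence number of the graph.

The following bounds are proved in Appendix B.

**Proposition 1 (Bellman rank).** Under Bellman rank $M$, we have $D_\gamma\le MH^2/\gamma^2$.

Call $f_1,\dots,f_m$ a *star* if there are a level $h$ and a number $\tau\ge\gamma/(2H)$ such that, for all $i$,
$$\mathcal E_h(f_i,f_i)>\tau\quad\text{and}\quad\sum_{j\ne i}\mathcal E_h(f_i,f_j)^2\le\tau^2.$$
An eluder sequence constrains only the sum over $j<i$. So the size of a star is at most the V-type Bellman eluder dimension of Jin et al. (2021), for greedy roll-ins at scale $\gamma/(2H)$.

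**Proposition 2 (Star number).** If all stars have size at most $s$, then $D_\gamma\le16sH^2\ln^2(2H)/\gamma^2$.

The next two results go beyond low rank and low eluder dimension.

**Proposition 3 (Half a factorization).** Suppose that for each $h$ there is a matrix $B_h$ of rank at most $M$, with entries in $[-\zeta,\zeta]$, that agrees with $\mathcal E_h$ on at least one of $(f,g)$ and $(g,f)$ for all $f,g$. Then $D_\gamma\le2\zeta^2M^2H^4/\gamma^4$.

**Proposition 4 (Threshold search).** For each $H\ge2$ there is a class of $N=2^{H-1}$ functions, each of which is $Q^\star$ for an MDP with two actions, such that $D_\gamma\le32H$ for all $\gamma$ in all these MDPs. In one of them, the Bellman rank and the Bellman eluder dimension at scale $1/4$ are at least $N-1$, and OLIVE with $\epsilon\le1/4$ takes $N$ iterations.

## 4 Algorithm and Main Results

We first assume that an upper bound $D$ on the isolation is known. Section 5.1 removes this assumption.

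### 4.1 Algorithm

The inputs are $\epsilon,\delta\in(0,1)$, a cap $\rho$ (by default 2), and $D\ge\rho^{-2}$. We do not optimize constants. Set
$$\gamma=\epsilon/2,\quad\eta=\epsilon/16,\quad\beta=2^{-48},\quad\delta'=\delta/8,\quad T=\lceil2\log_2(N/\delta')\rceil.$$
Let $\tau_j=\rho2^{-j}$, and let $J$ be the least positive integer with $\tau_J^2\le\beta/(2D)$. Put
$$m=\lceil8\ln(1/\beta)\rceil,\qquad n_j=\lceil36K\tau_j^{-2}\ln(m4^J/\beta)\rceil.$$

**Algorithm 1.**

1. **Estimate.** From $\lceil\ln(2N/\delta')/(2\eta^2)\rceil$ initial contexts, compute an empirical mean $\hat V_f$ for each $V_f$. Give every $f$ weight 1.
2. For $t=1,\dots,T$, let $p_t$ be proportional to the weights, and do the following.
   - **Audit.** For each $j\in[J]$, run $m4^{J-j}$ independent tests. A test draws $g\sim p_t$ and a uniform level $h$. It collects $n_j$ episodes that follow $\pi_g$ before level $h$ and choose $a_h$ uniformly. It *flags* every $f$ for which the empirical mean of
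   $$K\,\mathbf 1[a_h=\pi_f(x_h)]\,\big(f(x_h,a_h)-r_h-f(x_{h+1},\pi_f(x_{h+1}))\big)\tag{2}$$
   exceeds $\tau_j/2$ in absolute value.
   - **Race.** Draw $1/\beta$ functions independently from $p_t$. Run each greedy policy for $\lceil\ln(2/\beta^2)/(2\eta^2)\rceil$ episodes. Let $g_t$ have the best average return, and call that return $v_t$. Every $f$ with $\hat V_f\le v_t+\gamma+2\eta$ is *matched*.
   - **Reweight.** A function *escapes* if it is neither flagged nor matched in this round. Multiply the weight of each escaping function by $1/\beta$.
3. **Select.** Let $2^R$ be the least power of two that is at least $32\ln(1/\delta')$. Form a list of $2^R$ independent uniform draws from $g_1,\dots,g_T$. While the list has size $s\ge2$, run each entry's policy for $\lceil36(2^R/s)R^2/\eta^2\rceil$ episodes and keep the better half. Let $\hat\pi$ be the policy of the last entry.
4. **Certify.** Let $\bar V$ be the largest $\hat V_f$ among functions flagged in at most $T/32$ rounds, or 1 if there are none. Run $\hat\pi$ for $\lceil\ln(2/\delta')/(2\eta^2)\rceil$ episodes. Output $\hat\pi$ if its average return is at least $\bar V-\gamma-5\eta$. Otherwise output nothing.

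**Intuition.** A candidate is dealt with once we find a Bellman error for it, or find a policy that earns what it predicts. Low isolation means that, under any weights, almost every inflated candidate has errors on policies drawn from those weights. These errors may be large and rare or small and common, so the audit tries every scale. The race deals with the candidates that are not inflated, because the most optimistic of them in a sample matches nearly all the rest.

Each round therefore handles almost all of the weight, at a cost independent of $N$. Reweighting turns this into a statement about every candidate after $O(\log(N/\delta))$ rounds. Since $f^\star$ is rarely flagged, it must usually be matched.

### 4.2 Sample Complexity

**Theorem 1.** Let $\ell=\ln(8/\delta)$. For any CDP and any class containing a valid function, Algorithm 1 uses
$$O\Big(KD\log^2(2D\rho^2)\log\frac{8N}\delta+\frac{\log N+\ell\log^3\ell}{\epsilon^2}\Big)\tag{3}$$
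episodes. With probability at least $1-\delta$, both of the following hold.

(i) Any policy it outputs is $\epsilon$-optimal.

(ii) If $D\ge D_{\epsilon/2,\rho}$, it outputs a policy.

We compare this with earlier bounds, letting $\tilde O$ hide powers of $\log D$, $\log H$ and $\log\ell$.

1. Under Bellman rank $M$, the bound is $\tilde O(MH^2K\log(N/\delta)/\epsilon^2)$. This is smaller than the bound of Jiang et al. by a factor of $MH$ up to logarithms, and their norm parameter does not appear.
2. The same bound holds with the Bellman eluder dimension, or the smaller star number, in place of $M$.
3. In Proposition 4 the bound is polynomial, whereas bounds through rank or eluder dimension are exponential in $H$.

The next theorem shows that isolation is the right quantity for each pattern of errors.

**Theorem 2 (A lower bound for every pattern).** Take any CDP of horizon $H$ and any finite class $\mathcal F$ with $\mathcal B_\gamma\ne\emptyset$. Let $K\ge2$. Suppose that $N\ge2^{64}$ and $n=\lfloor KD_\gamma\ln N/4\rfloor$ satisfy
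$$\sqrt N\ge40\big(n\ln(|\mathcal F|H^2K)+32/\gamma\big).$$
Then there are a class $\mathcal F'$ of size $N$ and a family of MDPs, with $K$ actions and horizon $H'=H+2\lceil\log_KN\rceil$, with the following properties.

(i) In each MDP, $Q^\star\in\mathcal F'$. Moreover, for some map $\kappa:\mathcal F'\setminus\{Q^\star\}\to\mathcal B_\gamma$, its Bellman errors satisfy
$$\sum_h\mathcal E'_h(f,g)^2=2^{-10}\sum_h\mathcal E_h(\kappa f,\kappa g)^2,\qquad\sum_h\mathcal E'_h(f,f)=2^{-5}\sum_h\mathcal E_h(\kappa f,\kappa f).$$
Hence its isolation is at most $2^{10}(H'/H)D_\gamma$ at every scale.

(ii) For every algorithm using at most $n$ episodes, there is an MDP in the family on which it finds a $(\gamma/64)$-optimal policy with probability at most $1/2$.

The condition on $N$ holds once $N$ exceeds a fixed polynomial in $K$, $D_\gamma$, $H$, $\log|\mathcal F|$ and $1/\gamma$. So an assumption that passes from an instance to these copies can guarantee polynomial sample complexity only by forcing polynomial isolation. When $N\le K^H$, the lower bound matches the first term of (3) apart from the squared logarithm. That factor cannot be removed, even under low rank.

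**Theorem 3 (The logarithms are necessary).** There are universal constants $c,C>0$ such that the following holds. Let $M\ge C$, $K\ge2$, $\epsilon\le1/16$ and
$$(MHK/\epsilon)^C\le N\le\min\{K^H,\exp(M^{1/30})\}.\tag{4}$$
There are a class of size $N$ and a family of MDPs with $K$ actions, horizon $3H$, Bellman rank at most $M$, and $Q^\star$ in the class. For every algorithm using at most
$$c\,\frac{M\log^2M\cdot H^2K\log N}{\epsilon^2}$$
episodes, there is an MDP in the family on which it finds an $\epsilon$-optimal policy with probability at most $1/2$.

For example, (4) holds for large $M$ with $H=M$, $K=2$, $\epsilon=1/16$ and $N=\lfloor\exp(M^{1/30})\rfloor$. Both lower bounds are proved in Appendix A.

## 5 Extensions

The proofs for this section are in Appendix D.

### 5.1 Unknown Isolation

**Theorem 4.** For $i=1,2,\dots$, run Algorithm 1 with $\rho=2$, $D=2^i$ and failure probability $\delta/(i(i+1))$, until it outputs a policy. With probability at least $1-\delta$, the output is $\epsilon$-optimal and the number of episodes is $\tilde O\big((K\max\{1,D_{\epsilon/2}\}+\epsilon^{-2})\log(8N/\delta)\big)$.

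### 5.2 The Exact Rate under Low Bellman Rank

Capping the errors removes $\epsilon$ from the logarithm.

**Theorem 5.** Under Bellman rank $M$, run Algorithm 1 with $\rho=\epsilon/2$ and $D=100MH^2/\epsilon^2$. With probability at least $1-\delta$ it outputs an $\epsilon$-optimal policy, using
$$O\Big(\frac{M\log^2(2MH)\cdot H^2K\log(8N/\delta)+\ell\log^3\ell}{\epsilon^2}\Big)$$
episodes.

Suppose that the hypotheses of Theorem 3 hold, that $H$ is at most a fixed power of $M$, and that $\delta<1/2$ is fixed. Then Theorems 3 and 5 determine the minimax sample complexity up to a constant factor:
$$\Theta\Big(\frac{M\log^2M\cdot H^2K\log N}{\epsilon^2}\Big).$$

## 6 Proofs of Main Results

We state four lemmas, proved in Appendix C, and then combine them. By Hoeffding's inequality, with probability at least $1-\delta'$,
$$|\hat V_f-V_f|\le\eta\quad\text{for all }f.\tag{5}$$
We condition on estimates satisfying (5). Statements about a round are also conditional on all earlier rounds.

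### 6.1 Key Lemmas for Theorem 1

**Lemma 1 (Audit).** An audit uses $O(KD\log^2(2D\rho^2))$ episodes and flags $f^\star$ with probability at most $\beta$. If $D\ge D_{\gamma,\rho}$, the expected $p_t$-mass of functions that are inflated but not flagged is at most $2\beta$.

Call a round *accurate* if every average return in its race is within $\eta$ of its mean.

**Lemma 2 (Race).** A round is accurate with probability at least $1-\beta$. The expected $p_t$-mass of functions that are neither inflated nor matched is at most $2\beta$.

**Lemma 3 (Reweighting).** If $D\ge D_{\gamma,\rho}$, then with probability at least $1-\delta'$, no function escapes in more than $T/16$ rounds.

**Lemma 4 (Selection).** Step 3 uses $O(\ell\log^3\ell/\epsilon^2)$ episodes. If at least $7T/8$ of the policies $\pi_{g_t}$ have value at least $v$, then $V^{\hat\pi}\ge v-\eta$ with probability at least $1-2\delta'$.

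### 6.2 Proof of Theorem 1

Steps 1 and 4 and all the races together use $O(\log(8N/\delta)/\epsilon^2)$ episodes. With Lemmas 1 and 4, this gives (3).

By Lemma 1 and a union bound over sets of rounds, $f^\star$ is flagged in more than $T/32$ rounds with probability at most $2^T\beta^{T/32}=2^{-T/2}\le\delta'$. The same bound applies to having more than $T/32$ inaccurate rounds. The average in step 4 misses its mean by more than $\eta$ with probability at most $\delta'$. Counting also (5) and Lemmas 3 and 4, the total failure probability is at most $7\delta'<\delta$. Assume that none of these failures occurs.

For (i), we have $\bar V\ge\hat V_{f^\star}\ge V^\star_{\mathcal F}-\eta$. An output policy therefore has value at least $\bar V-\gamma-6\eta\ge V^\star_{\mathcal F}-\epsilon$.

For (ii), let $f$ attain $\bar V$. It escapes in at most $T/16$ rounds and is flagged in at most $T/32$. So it is matched in at least $7T/8$ accurate rounds. In each of them,
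$$V^{\pi_{g_t}}\ge v_t-\eta\ge\bar V-\gamma-3\eta.$$
Lemma 4 gives $V^{\hat\pi}\ge\bar V-\gamma-4\eta$, so $\hat\pi$ passes step 4. ∎

## 7 Conclusions and Discussion

Bellman isolation is sufficient for efficient learning, and it is necessary in the worst case over processes with a given pattern of errors. An individual process may still be easy for other reasons, such as known dynamics. Three questions remain.

1. What is the exact rate under low rank outside the range described in Section 5.2?
2. Can the algorithm be implemented without enumerating $\mathcal F$?
3. Is there a similar characterization for continuous actions?

# Appendix

## A Lower Bounds

### A.1 Realizing a Pattern of Errors

A *pattern* consists of a finite set $\Theta$ of types, a distribution $q$ on $\Theta$, a number $\gamma\in(0,1/8]$, and numbers $e_h(\theta,\theta')$ for $h\in[H]$. Writing $S_h(\theta)=\sum_{h'\le h}e_{h'}(\theta,\theta)$, we require
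$$|e_h(\theta,\theta')|\le1/8,\qquad|S_h(\theta)|\le1/8,\qquad S_H(\theta)\ge\gamma.$$
Add a type $\star$ with $e_h(\star,\cdot)=e_h(\cdot,\star)=0$. Put $v_h=\frac12-\frac{\gamma h}{H+1}$.

Let $\mathcal A=\{0,\dots,K-1\}$ and $G=\lceil\log_KN\rceil$. Fix a surjection $\mathcal A^G\to[N]$, and say that a string *spells* its image.

Given $\theta_1,\dots,\theta_N\in\Theta$ and $i^\star\in\{0,\dots,N\}$, let $\bar\theta_i=\star$ if $i=i^\star$, and $\bar\theta_i=\theta_i$ otherwise. The MDP $\mathcal M_{i^\star}$ has horizon $H+2G$ and three phases. States also record the level.

1. **Address.** The first $G$ actions spell a label $j$. The state is the string so far.
2. **Corridor.** At step $h\in[H]$ the state is $(j,\bar\theta_j,h,y)$, where $y$ is a fresh uniform vector in $[K-1]^N$. Action 0 advances one step. At $h=H$ it instead pays $\frac12-S_H(\bar\theta_j)$ and terminates. An action $a\ge1$ exits to the vault. On exit, independent signs $z_i$ are drawn with means $-4e_h(\bar\theta_i,\bar\theta_j)$, and
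$$w_i=\mathbf 1[y_i=a,\ i\ne j]\,(v_h+z_i/4).$$
3. **Vault.** The next $G$ actions spell a label. The state is $w$ and the string so far. The last action pays $w_{i^\star}$ if the label is $i^\star$, and terminates in any case.

All other rewards are zero, and termination leads to an absorbing state. The MDP $\mathcal M_0$ serves only as a reference.

The class $\{f_1,\dots,f_N\}$ is defined as follows, with all unspecified values zero. It depends neither on $i^\star$ nor on the assignment of types.

- In the address phase, $f_i(x,a)=\frac12$ if the string extended by $a$ can be completed to spell $i$. Otherwise $f_i(x,a)=v_1$.
- In corridor $j=i$, set $f_i(x,0)=\frac12-S_{h-1}(\bar\theta_j)$, reading $\bar\theta_j$ from the state.
- In corridor $j\ne i$, set $f_i(x,y_i)=v_h$. Set $f_i(x,0)=v_{h+1}$ for $h<H$, and $f_i(x,0)=\min\{v_{H+1},\frac12-S_H(\bar\theta_j)\}$ for $h=H$.
- In the vault, $f_i(x,a)=w_i$ if the extended string can be completed to spell $i$.

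For $i^\star\ge1$, backward induction shows that $f_{i^\star}=Q^\star$ on all reachable states. Indeed, the vault is worth $w_{i^\star}$, the sign $z_{i^\star}$ is unbiased, and $v_h$ decreases in $h$. The optimal value is $\frac12$.

The policy of $f_j$ spells $j$ and stays in the corridor. At step $h$ of that corridor, a function $f_i$ with $i\ne j$ exits and has error $-\mathbb Ez_i/4$. The function $f_j$ itself has error $S_h(\bar\theta_j)-S_{h-1}(\bar\theta_j)$. In both cases,
$$\mathcal E_{G+h}(f_i,f_j)=e_h(\bar\theta_i,\bar\theta_j).\tag{6}$$
The errors at all other levels vanish.

### A.2 Reduction to Non-adaptive Designs

A *design* is a sequence $(\theta'_t,h_t,a_t)_{t\le n}$ in $\Theta\times[H]\times\mathcal A$. For a fixed design, let $Q_\theta$ be the following law of independent symbols $s_t\in\{0,\pm1\}$. If $a_t=0$, then $s_t=0$. Otherwise $s_t$ is nonzero with probability $1/(K-1)$, and in that case has mean $-4e_{h_t}(\theta,\theta'_t)$. Define
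$$\Lambda_t(\theta)=\prod_{t'\le t}\big(1-4s_{t'}e_{h_{t'}}(\theta,\theta'_{t'})\big),\qquad\Lambda_t=\mathbb E_{\theta\sim q}\Lambda_t(\theta).$$
Thus $\Lambda_t$ is the likelihood ratio of $Q_q=\mathbb E_{\theta\sim q}Q_\theta$ to $Q_\star$ on the first $t$ symbols. Note that $\Lambda_t\ge\Lambda_{t-1}/2$.

A symbol sequence is *exposed* if $\min_t\Lambda_t\le N^{-1/2}$. Changing measure at the first such time gives
$$Q_q(\text{exposed})\le N^{-1/2}Q_\star(\text{exposed}).\tag{7}$$
The design is *blind* if $Q_\star(\text{exposed})\le1/16$.

**Lemma 5.** Draw $\theta_1,\dots,\theta_N$ independently from $q$. Suppose that, with probability at least $1-1/N$, every design whose types are among these draws is blind. Suppose also that
$$\sqrt N\ge40\big(n\ln(|\Theta|HK)+1/\gamma\big).$$
Then, on average over the types and a uniform $i^\star\in[N]$, an algorithm using $n$ episodes finds a $(\gamma/2)$-optimal policy with probability at most $1/2$.

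*Proof.* Fix the algorithm's internal randomness. Let $P_i$ be the joint law of the types and the interaction with $\mathcal M_i$.

A run determines a design: episode $t$ contributes its corridor type, exit step and exit action. If it does not exit, put $(h_t,a_t)=(H,0)$. Label $i$ has the symbols $\mathbf 1[y_i=a_t]z_i$.

*Change of measure.* Fix $i$ and condition on the other types. Stop the run when label $i$ becomes exposed, or when the algorithm finishes spelling $i$ in either phase, before it sees the response. If neither happens, stop after episode $n$.

Up to this time, $P_0$ and $P_i$ differ only in the law of the symbols of $i$. So their likelihood ratio on the stopped transcript is the current $\Lambda_t$, which is at least $1/(2\sqrt N)$. Whether a policy is $(\gamma/2)$-optimal in $\mathcal M_i$ does not depend on $\theta_i$. Therefore
$$P_i(\text{success})\le2\sqrt N\big[P_0(i\text{ exposed})+P_0(i\text{ spelled})+P_0(\hat\pi\text{ is }\tfrac\gamma2\text{-optimal in }\mathcal M_i)\big].\tag{8}$$
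We sum each term over $i$.

*Exposed labels.* Under $P_0$, draw in advance for each label $i$ its type, all its coordinates $y_i$, and uniform variables that generate its signs. These collections are independent across labels, and they define symbols for all designs simultaneously.

For a fixed blind design, the number $X$ of exposed labels is binomial, with mean at most $\sqrt N/16$ by (7). Hence $\ln\mathbb Ee^X\le\sqrt N/8$. There are at most $(|\Theta|HK)^n$ designs. By Jensen's inequality, the expected maximum of $X$ over blind designs is at most $n\ln(|\Theta|HK)+\sqrt N/8$. The realized design fails to be blind with probability at most $1/N$, which adds at most 1.

*Spelled labels.* There are at most $2n$.

*Labels for which $\hat\pi$ is good.* Fix the types and a policy. Let $p_i$ be the probability that it spells $i$ during one episode of $\mathcal M_0$, so that $\sum_ip_i\le2$. In $\mathcal M_i$ that probability is at most $2p_i$, because only the law of one sign differs beforehand.

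In $\mathcal M_i$, the reward is at most $\frac12-\gamma$ if $i$ is not spelled, and it is always at most $\frac34$. So the policy has value at most $\frac12-\gamma+p_i$. It can be $(\gamma/2)$-optimal only if $p_i\ge\gamma/2$, which holds for at most $4/\gamma$ labels.

The average of (8) over $i$ is thus at most
$$\frac2{\sqrt N}\Big(n\ln(|\Theta|HK)+\frac{\sqrt N}8+1+2n+\frac4\gamma\Big)\le\frac14+\frac{10}{\sqrt N}\Big(n\ln(|\Theta|HK)+\frac1\gamma\Big)\le\frac12.\qquad∎$$

### A.3 Proof of Theorem 2

Write $B(f,g)=\frac1H\sum_h\mathcal E_h(f,g)^2$. Let $q_0$ minimize $\mathbb E_{f,g\sim q_0}B(f,g)$ over $\Delta(\mathcal B_\gamma)$, so that the minimum is $1/D_\gamma$. First-order optimality gives, for each $g$ in the support of $q_0$,
$$\mathbb E_{f\sim q_0}[B(f,g)+B(g,f)]=2/D_\gamma.\tag{9}$$

Let $\Theta=\operatorname{supp}(q_0)\times\mathbb Z_H$, and let $q$ be the product of $q_0$ and the uniform distribution. Reading levels cyclically, set
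$$e_h\big((f,\sigma),(g,\sigma')\big)=\mathcal E_{h+\sigma}(f,g)/32.$$
A sum of $\mathcal E_h(f,f)$ over an interval of levels telescopes to a number in $[-2,1]$. A cyclic interval consists of at most two intervals, so $|S_h|\le1/8$. We therefore have a pattern with parameter $\gamma/32$, and (6) gives (i).

By (9), $\mathbb E_{\theta\sim q}e_h(\theta,\theta')^2\le1/(512D_\gamma)$ for all $h$ and $\theta'$. The divergence from an unbiased sign to a sign of mean $-4e$ is $-\frac12\ln(1-16e^2)\le16e^2$. By convexity, every design satisfies
$$\mathrm{KL}(Q_\star\|Q_q)\le\frac{n}{32(K-1)D_\gamma}\le\frac{\ln N}{64}.$$
By data processing and (7),
$$Q_\star(\text{exposed})\ln\sqrt N\le\mathrm{KL}(Q_\star\|Q_q)+\ln2\le\frac{\ln N}{32}.$$
So every design is blind, and Lemma 5 gives (ii). ∎

### A.4 Proof of Theorem 3

The pattern is a product of two factors. The first spreads the errors over about $\log M$ magnitudes. The second makes them so sparse that an error is informative only when its signal-to-noise ratio is of order $\log M$.

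**The pattern.** Let $b=2^J$ be the largest power of two with $b^6\le M$. Put
$$k=b^2,\quad A=b^3,\quad L=\ln N\le2b^{1/5},\quad\lambda=\tfrac1{12}\ln b,\quad\gamma=2\epsilon,\quad\Delta=\gamma/H,\quad c_0=\tfrac1{288}.$$
Throughout, $b$ exceeds a sufficiently large universal constant.

Let $W$ be the orthogonal $2\times2$ Hadamard matrix. For $j=0,\dots,J$, the columns of $W^{\otimes j}\otimes I_2^{\otimes(J-j)}$ form an orthonormal basis of $\mathbb R^b$. A vector of basis $j$ has nonzero inner product with exactly $2^{|j-j'|}$ vectors of basis $j'$, and each such product has square $2^{-|j-j'|}$.

Let $\phi$ be uniform on these $b(J+1)$ vectors, and let $\phi'$ be any one of them. Parseval's identity and a geometric sum give, for $x>0$,
$$\mathbb E\langle\phi,\phi'\rangle^2=\frac1b,\qquad\Pr[\langle\phi,\phi'\rangle^2\ge x]\le\frac4{bJx}.\tag{10}$$

Identify a *word* $u\in[A]^k$ with its $k$ *cells* $(l,u_l)\in[k]\times[A]$. A type is a pair $(\phi,u)$, the distribution $q$ is uniform, and
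$$e_h\big((\phi,u),(\phi',u')\big)=\Delta\,\langle\phi,\phi'\rangle\,|u\cap u'|/k.$$
This is a pattern, and its matrices have rank at most $bkA=b^6\le M$. By (6), so do the Bellman error matrices. Since $N\le K^H$, we can pad the horizon to $3H$.

Take
$$n=\big\lfloor c_0(K-1)b^6J\lambda L/(16\Delta^2)\big\rfloor,$$
which has the order claimed. As $\ln|\Theta|\le M$, the size condition of Lemma 5 follows from (4).

Let $\bar r=\lceil3L\rceil$. Two independent words share at least $\bar r$ cells with probability at most $(k/A)^{\bar r}\le N^{-3}$. So with probability at least $1-1/N$, any two of the $N$ drawn words share at most $\bar r$ cells. It remains to show that a design is blind whenever its distinct types $(\phi_i,u_i)$ have this property. Call these types *rows*, and let row $i$ occur $n_i$ times.

**Step 1: choose $\phi$.** Define
$$x_i=\frac{16\Delta^2n_i}{(K-1)k^2}\,\langle\phi,\phi_i\rangle^2,$$
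and call row $i$ *big* if $x_i\ge\lambda/4$. The coefficients of $\langle\phi,\phi_i\rangle^2$ sum to at most $c_0b^2J\lambda L$. By (10), $\sum_ix_i$ has mean at most $c_0bJ\lambda L$, and the number of big rows has mean at most $16c_0bL$. Divide each quantity by its bound and add them. For some $\phi$ the result is at most 2, so
$$\sum_ix_i\le2c_0bJ\lambda L,\qquad\#\{\text{big rows}\}\le32c_0bL.\tag{11}$$
Fix this $\phi$.

**Step 2: few cells are overloaded.** The *load* of a cell is the sum of $x_i$ over the rows that contain it and are not big. Let $Z$ be the set of cells with load above $\lambda$. By (11), each coordinate $l$ has at most $2c_0bJL$ cells in $Z$. We claim that
$$|Z|\le4c_0AL.\tag{12}$$

Assume $Z\ne\emptyset$. Call a row *dense* if $|u_i\cap Z|>k/J$. Let $m_0=\lceil2J|Z|/k\rceil$. Then $m_0\le4c_0bJ^2L+1$, so $\bar rm_0\le k/J$ for large $b$.

Take any $m$ dense rows with $1\le m\le m_0$, and let $\Sigma$ be the sum of their values $|u_i\cap Z|$. Then $\Sigma>mk/J$, and inclusion–exclusion gives
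$$\Sigma\le|Z|+\bar rm^2/2<|Z|+\Sigma/2.$$
Hence $\Sigma<2|Z|$ and $m<m_0$. So there are fewer than $m_0$ dense rows, and the bound $\Sigma<2|Z|$ applies to all of them together. Splitting the total load of $Z$ between dense rows and the rest,
$$\lambda|Z|\le\frac\lambda4\cdot2|Z|+\frac kJ\sum_ix_i.$$
With (11), this proves (12).

**Step 3: avoid these cells.** Forbid the cells of $Z$ and all cells of big rows. At most $36c_0AL=AL/8$ cells are forbidden, and at most $A/2$ in any coordinate. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, a uniform word avoids them with probability at least $N^{-1/4}$.

Let $\mu$ be the uniform law on such words. Its coordinates are independent, and each cell has probability at most $2/A$. For an allowed cell $c$, put
$$Y_u(c)=\sum_{i:\,c\in u_i}x_i\,|u\cap u_i|.$$
For $u\sim\mu$, this is a sum of $k$ independent terms in $[0,\lambda]$, with total mean at most $2\lambda/b$. Chernoff's bound gives $\Pr[Y_u(c)\ge6\lambda]\le(e/(3b))^6\le b^{-6}$, and there are $b^5$ cells. Also, summing over allowed cells,
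$$\mathbb E\Big[\frac2A\sum_cY_u(c)\Big]\le\Big(\frac{2k}A\Big)^2\sum_ix_i\le\frac{8c_0J\lambda L}b\le\frac{b^{-3/4}}4.$$
So the set $U$ of words in the support of $\mu$ that satisfy
$$\max_cY_u(c)\le6\lambda\quad\text{and}\quad\frac2A\sum_cY_u(c)\le b^{-3/4}$$
has $\mu(U)\ge1/2$.

**Step 4: the second moment.** For words $u,\tilde u$ in the support of $\mu$, independence of the symbols and $1+x\le e^x$ give
$$\mathbb E_{Q_\star}[\Lambda_n(\phi,u)\Lambda_n(\phi,\tilde u)]\le\exp\Big(\sum_ix_i|u\cap u_i||\tilde u\cap u_i|\Big)=\exp\Big(\sum_{c\in\tilde u}Y_u(c)\Big).$$
Fix $u\in U$. On $[0,6\lambda]$ we have $e^y\le1+y\sqrt b$. By independence of the coordinates, the right side has mean at most $\exp(b^{-1/4})$ over $\tilde u\sim\mu$.

Let $\Lambda_t^U$ be the average of $\Lambda_t(\phi,u)$ over $u\in U$. It is a $Q_\star$-martingale with mean 1. The exponential above is at least 1 and $\mu(U)\ge1/2$, so
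$$\operatorname{Var}_{Q_\star}(\Lambda_n^U)\le2\big(\exp(b^{-1/4})-1\big)\le1/64.$$
By Kolmogorov's maximal inequality, $\min_t\Lambda_t^U\ge1/2$ with probability at least $15/16$. On that event, for all $t$,
$$\Lambda_t\ge\frac1{b(J+1)}\cdot\frac{N^{-1/4}}2\cdot\frac12>N^{-1/2},$$
because $N\ge b^6$. The design is blind, and Lemma 5 completes the proof. ∎

## B Models with Low Bellman Isolation

A square matrix $B$ of rank at most $M$ satisfies $(\operatorname{tr}B)^2\le M\|B\|_F^2$. Applying this to the matrix with entries $\sqrt{q(f)q(g)}B(f,g)$ gives
$$\big(\mathbb E_{f\sim q}B(f,f)\big)^2\le M\,\mathbb E_{f,g\sim q}B(f,g)^2.\tag{13}$$
Fix $q\in\Delta(\mathcal B_\gamma)$, and write $\mu_h=\mathbb E_{f,g\sim q}\mathcal E_h(f,g)^2$ and $\bar\mu=\frac1H\sum_h\mu_h$. Let $d_h(f)$ be $\mathcal E_h(f,f)$ clipped to $[0,\gamma]$, and let $\bar d_h=\mathbb E_{f\sim q}d_h(f)$. By (1), $\sum_h\bar d_h\ge\gamma$.

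**Proof of Proposition 1.** By (1) and (13), $\gamma\le\sum_h\sqrt{M\mu_h}\le H\sqrt{M\bar\mu}$. ∎

**Proof of Proposition 2.** Fix $h$ and $\tau\ge\gamma/(2H)$. Let $\mathcal G=\{f:\mathcal E_h(f,f)>\tau\}$, and suppose $q(\mathcal G)>0$. Draw $2s$ functions independently from $q$ conditioned on $\mathcal G$.

The indices $i$ with $\sum_{j\ne i}\mathcal E_h(f_i,f_j)^2\le\tau^2$ form a star, so at least $s$ indices violate this inequality. Summing over $i$ and taking expectations gives $s\tau^2\le4s^2\mu_h/q(\mathcal G)^2$. Thus $q(\mathcal G)\le2\sqrt{s\mu_h}/\tau$. Integrating this tail bound,
$$\bar d_h\le\frac\gamma{2H}+2\sqrt{s\mu_h}\,\ln(2H).$$
Summing over $h$ gives $\gamma/2\le2H\sqrt{s\bar\mu}\,\ln(2H)$. ∎

**Proof of Proposition 3.** The matrix $C_h(f,g)=B_h(f,g)B_h(g,f)$ has rank at most $M^2$ and diagonal $\mathcal E_h(f,f)^2$. It satisfies $C_h(f,g)^2\le\zeta^2(\mathcal E_h(f,g)^2+\mathcal E_h(g,f)^2)$. By (13),
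$$\big(\mathbb E_{f\sim q}\mathcal E_h(f,f)^2\big)^2\le2\zeta^2M^2\mu_h.$$
Average over $h$, and use Jensen's inequality and $\frac1H\sum_h\mathcal E_h(f,f)^2\ge\gamma^2/H^2$. ∎

**Proof of Proposition 4.** The first $H-1$ actions choose a leaf $y\in\{0,\dots,N-1\}$ of a binary tree. In MDP $\theta\in\{0,\dots,N-1\}$, either action at the leaf pays
$$R_\theta(y)=\begin{cases}1/2,&y<\theta,\\1-\theta/(4N),&y=\theta,\\0,&y>\theta.\end{cases}$$
Let $f_\theta$ be its optimal action-value function. In MDP $\theta^\star$, errors occur only at level $H$, where $\mathcal E_H(f_\theta,f_{\theta'})=R_\theta(\theta')-R_{\theta^\star}(\theta')$.

The diagonal entries with $\theta\ne\theta^\star$ exceed $1/4$. For distinct $\theta,\theta'$ on the same side of $\theta^\star$, one of the two cross entries is $\pm1/2$. Two independent draws from $q$ are on the same side with probability at least $1/2$. Hence $\mu_H\ge1/32$.

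If $\theta^\star=N-1$, the entries with $\theta'<\theta$ vanish. So $f_0,\dots,f_{N-2}$ give a nonsingular triangular submatrix and an eluder sequence. OLIVE picks the survivor with the largest prediction, and the policy of $f_{\theta'}$ eliminates no $f_\theta$ with $\theta>\theta'$. It therefore picks $f_0,f_1,\dots,f_{N-1}$ in turn. ∎

## C Proofs of the Key Lemmas

**Proof of Lemma 1.** Minimality of $J$ and $D\ge\rho^{-2}$ give $\tau_J^2>\beta/(8D)$. So $J=O(\log(2D\rho^2))$. Each of the $J$ scales uses $m4^{J-j}n_j=O(KDJ)$ episodes, which proves the count.

The variable (2) has mean $\mathcal E_h(f,g)$, second moment at most $4K$, and range of length at most $3K$. By Bernstein's inequality and $\tau_j\le1$, its empirical mean errs by $\tau_j/2$ or more with probability at most
$$2\exp\Big(-\frac{n_j\tau_j^2}{36K}\Big)\le\frac{2\beta}{m4^J}\le\frac12.$$
There are at most $m4^J/3$ tests, so $f^\star$ is flagged with probability at most $\beta$.

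Now suppose $D\ge D_{\gamma,\rho}$. Write $B(f,g)=\frac1H\sum_h\min\{\mathcal E_h(f,g)^2,\rho^2\}$ and
$$\mathcal U=\{f\in\mathcal B_\gamma:\mathbb E_{g\sim p_t}B(f,g)<\beta/D\}.$$
If $p_t(\mathcal U)>0$, let $q$ be $p_t$ conditioned on $\mathcal U$. Definition 1 gives
$$\frac1D\le\mathbb E_{f,g\sim q}B(f,g)\le\frac{\mathbb E_{f\sim q}\mathbb E_{g\sim p_t}B(f,g)}{p_t(\mathcal U)}\le\frac\beta{D\,p_t(\mathcal U)}.$$
Hence $p_t(\mathcal U)\le\beta$.

Fix $f\in\mathcal B_\gamma\setminus\mathcal U$. Let $P_j$ be the probability that $|\mathcal E_h(f,g)|\ge\tau_j$ for $g\sim p_t$ and uniform $h$. For every $x\ge0$,
$$\min\{x^2,\rho^2\}\le\tau_J^2+4\sum_{j=1}^J\tau_j^2\,\mathbf 1[x\ge\tau_j].$$
Taking expectations gives $\sum_j\tau_j^2P_j\ge\beta/(8D)\ge\tau_J^2/4$. Equivalently, $\sum_jm4^{J-j}P_j\ge m/4$.

A test at scale $j$ flags $f$ with probability at least $P_j/2$, and the tests are independent. So $f$ avoids all flags with probability at most $e^{-m/8}\le\beta$. Adding the mass of $\mathcal U$ gives $2\beta$. ∎

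**Proof of Lemma 2.** The first claim follows from Hoeffding's inequality and a union bound.

Draw $f\sim p_t$ independently of the race. Suppose the round is accurate and the race contains some $g\notin\mathcal B_\gamma$ with $V_g\ge V_f$. Then
$$v_t\ge V_g-\gamma-\eta\ge\hat V_f-\gamma-2\eta,$$
so $f$ is matched. In an accurate round, an unmatched $f\notin\mathcal B_\gamma$ must therefore have strictly the largest prediction among those of the $1/\beta+1$ draws that are not inflated. By exchangeability, this has probability at most $\beta$. Inaccurate rounds add at most $\beta$. ∎

**Proof of Lemma 3.** By Lemmas 1 and 2, the expected escaping mass in a round is at most $4\beta$. So the total weight grows by a factor of at most 5 in conditional expectation. By Markov's inequality, with probability at least $1-\delta'$ the final total is at most $N5^T/\delta'\le2^{3T}$. A function that escapes $k$ times has weight $2^{48k}$, so $k\le T/16$. ∎

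**Proof of Lemma 4.** There are $R$ stages, each using $O(2^RR^2/\eta^2)$ episodes, and $2^R=O(\ell)$. This gives the count.

By Hoeffding's inequality, at least three quarters of the initial list have value at least $v$, except with probability $\exp(-2^R/32)\le\delta'$.

Consider a stage of size $s$. Call an estimate *wrong* if it errs by more than $\eta/(2R)$. This has probability at most $2e^{-18\cdot2^R/s}\le2^{-24\cdot2^R/s}$, independently across entries. So more than $s/8$ estimates are wrong with probability at most $2^{s-3\cdot2^R}$. Summed over the stages, this is at most $\delta'$.

Suppose at most $s/8$ estimates are wrong, and three quarters of the list have value at least $v'$. Then at least $5s/8$ estimates are at least $v'-\eta/(2R)$, and hence so are all the retained ones. At most a quarter of the retained estimates are wrong. So three quarters of the new list have value at least $v'-\eta/R$. After $R$ stages, the remaining entry has value at least $v-\eta$. ∎

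## D Proofs of Extensions

**Proof of Theorem 4.** The failure probabilities sum to $\delta$, so with probability at least $1-\delta$ the conclusions of Theorem 1 hold in every call. By (i), any output is $\epsilon$-optimal. By (ii), there is an output no later than call $I=\lceil\log_2\max\{2,D_{\epsilon/2}\}\rceil$. Summing (3) over $i\le I$ gives the bound. ∎

**Proof of Theorem 5.** By Theorem 1, it suffices to show that $D_{\gamma,\gamma}\le25MH^2/\gamma^2$.

Fix $q\in\Delta(\mathcal B_\gamma)$, and define $d_h$ and $\bar d_h$ as in Appendix B. Let $\nu_h=\mathbb E_{f,g\sim q}\min\{\mathcal E_h(f,g)^2,\gamma^2\}$. Fix a level with $\bar d_h>0$, and draw $k=\lceil4M\gamma/\bar d_h\rceil\le5M\gamma/\bar d_h$ functions independently from $q$.

In the matrix $(\mathcal E_h(f_i,f_j))_{i,j}$, multiply row $i$ by a number in $[0,1]$ so that its diagonal entry becomes $d_h(f_i)$. Delete row and column $i$ whenever $|\mathcal E_h(f_i,f_j)|>\gamma$ for some $j\ne i$. Each index is deleted with probability at most $k\nu_h/\gamma^2$.

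The remaining matrix has rank at most $M$. Its expected trace is at least $k\bar d_h-k^2\nu_h/\gamma$, and its expected squared Frobenius norm is at most $k\gamma\bar d_h+k^2\nu_h$. The trace inequality and Jensen's inequality give
$$\bar d_h\le\frac{k\nu_h}\gamma+\sqrt{\frac{M\gamma\bar d_h}k}+\sqrt{M\nu_h}.$$
With $y=\sqrt{M\nu_h}/\bar d_h$, this implies $\frac12\le5y^2+y$, so $y\ge1/5$. Thus $\nu_h\ge\bar d_h^2/(25M)$ at every level. Since $\sum_h\bar d_h\ge\gamma$, we conclude that $\frac1H\sum_h\nu_h\ge\gamma^2/(25MH^2)$. ∎
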